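# Layering Versus Shannon Capacity in Planar Phase-Fading Networks: A Polylogarithmic Gap for Two-Way Traffic and Path Loss Exponent at Least Four

Claude

*Autonomous unpublished manuscript*

*Abstract*—**How much throughput does a wireless network lose by being layered, if the alternative is any code whatsoever? We consider $n$ nodes placed arbitrarily in the plane, with equal per-node power constraints, path loss exponent at least 4, and independent fast phase fading known to all nodes. We construct a directed wired network whose link capacities are found by counting nodes in squares. For two-way (symmetric) traffic, its routing region agrees with the Shannon capacity region of the wireless network within a factor polylogarithmic in $n$ and in the range of the signal-to-noise ratios. No regularity of the placement and no extra power are needed. Hence, for flows with proportional return traffic, routing and congestion control over fixed link capacities come within such a factor of every cross-layer design, including those that use multiuser decoding, cooperative relaying, or network coding.**

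**The return traffic is essential. For one-way traffic, we give planar placements in which the same architecture loses a factor polynomial in $n$.**

*Index Terms*—**Capacity region, cross-layer design, layering, multicommodity flow, separation theorem, utility maximization, wireless ad hoc networks.**

## I. Introduction

We consider wireless multihop networks in which neither the links nor their capacities are given in advance. Chiang [1] showed how congestion control and power control can be jointly optimized when interference is treated as noise. He pointed out that a radio network has no intrinsic notion of a link, and that other decoding and relaying strategies give other physical layers. He then asked for separation theorems and for a quantitative price of layering.

The most demanding form of this question compares a layered network with the Shannon capacity region. That region is not known exactly even for three nodes. Its known approximations require a random or regular placement, a special traffic pattern, signal-to-noise ratios (SNRs) bounded below, or a large increase in power. The hard case is an irregular placement with many weak channels, where groups of nodes gain polynomial factors by acting as antenna arrays.

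This paper treats arbitrary planar placements, under fast phase fading with full channel knowledge and path loss exponent $\alpha\ge4$. This includes the exponent 4 used in the simulations of [1]. We show that the nodes in a square can jointly act as a wired switch. If there are $m$ of them and the path gain across the square is $g$, each can send into the switch at rate $\min\{1,mg\}$ and receive from it at rate 1. For two-way traffic, routing over these switches achieves everything that any code can achieve. Both statements hold up to factors polylogarithmic in the number of nodes and the SNR range.

The switches are asymmetric although the path gains are symmetric. Irregular placements can therefore contain one-way links, and for one-way traffic these make coding across flows polynomially better than routing.

Section II reviews earlier work, and Section III gives the model. Section IV states the separation theorem and its consequence for utility maximization. Sections V and VI prove achievability and the converse. Section VII treats one-way traffic.

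## II. Background and Related Work

Network utility maximization originates with Kelly *et al.* [2], and [1] extends it to link capacities that depend on transmit powers. When interference is treated as noise, joint scheduling, routing, and power control can be approximated for arbitrary placements [3]. The benchmark in that work excludes cooperative coding.

Information-theoretic benchmarks have been studied mainly through scaling laws.

- Xie and Kumar [4] bounded the transport capacity under strong attenuation and a minimum node separation.
- Özgür, Lévêque, and Tse [5] found the throughput scaling of random placements with random pairings, within $n^{\epsilon}$.
- Niesen, Gupta, and Shah [6] treated permutation traffic on arbitrary extended placements with a minimum separation. They showed that for $\alpha>3$ the answer depends on the regularity of the placement and that multihop can be suboptimal. Their bounds in that range do not match for every placement.
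- The same authors [7] determined the balanced capacity region of random placements within $n^{o(1)}$.
- Niesen [8] determined the capacity region of dense networks, in which all SNRs are bounded below, within a logarithmic factor.

The results [5]–[8] also cover exponents below 4, which we do not.

Closest to this paper are Kannan and Viswanath [9] and Kamath, Kannan, and Viswanath [10]. They prove approximate optimality of layering for bidirected networks and for symmetric traffic, respectively. For Gaussian fading networks their guarantees include, besides a polylogarithmic factor in rate, a scaling of the power by a polynomial in the maximum degree. Under path loss that degree is $n-1$, and at low SNR a polynomial factor in power is a polynomial factor in rate. Our comparison is at equal power.

Several tools are borrowed. Lemma 1 is a form of ergodic interference alignment [11]. Lemmas 2 and 3 follow the hierarchical relaying of [6]. Combining successive decoding with directed region growing [12] for symmetric traffic is the approach of [10], and bounding received power by a random matrix norm follows [5]. Section VII embeds the known generalized butterfly network (see, e.g., [13]). The new elements are the asymmetric wired network, its realization with polylogarithmic loss, the matching bound on ordered cuts, and the planar one-way construction.

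## III. Problem Formulation

Let $V$ be a set of $n\ge2$ distinct points in the plane, with path gains $G_{uv}=|u-v|^{-\alpha}$. The unit of length is the distance at which the full-power SNR is 1, so any common power and noise level is covered. Choose $\Delta\ge2$ so that all distances lie in $[1/\Delta,\Delta]$, and put

$$\Lambda=\log(n\Delta).$$

Logarithms are to base 2. Implied constants depend at most on $\alpha$.

In slot $t$, node $v$ receives

$$Y_v[t]=\sum_{u\ne v}\sqrt{G_{uv}}\,e^{i\theta_{uv}[t]}X_u[t]+Z_v[t].\tag{1}$$

The phases are uniform on the circle, the noises are $\mathcal{CN}(0,1)$, and all are independent. This is the fast fading model of [5]–[8].

In a code of length $T$, node $u$ has an independent uniform message of $TR_{uv}$ bits for each $v\neq u$. Its input $X_u[t]$ may depend on its messages, its past outputs, all phases up to slot $t$, and shared randomness. The inputs must satisfy $\sum_t|X_u[t]|^2\le T$. The *capacity region* $\mathcal C$ is the closure of the set of matrices $\mathbf R$ achievable with vanishing error probability. We call $\mathbf R$ *symmetric* if $R_{uv}=R_{vu}$ for all $u,v$.

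A reliable transport connection sends traffic in both directions. We model flow $s$ as sending data at rate $x_s$ and return traffic, such as acknowledgments, at rate $\eta x_s$, for a fixed $\eta\in(0,1]$. Both streams count as independent messages. Let $\mathbf R(\mathbf x)$ be the resulting matrix. For increasing concave utilities $U_s$, the unrestricted cross-layer problem is

$$\text{maximize }\sum_sU_s(x_s)\quad\text{subject to }\mathbf R(\mathbf x)\in\mathcal C.\tag{2}$$

The model has limitations. Nodes are fixed and full duplex, channel knowledge is free, and delay is not counted. Our codes use very long delays.

## IV. Equivalent Wired Network, Pricing Interpretation, and Examples

Let $K=\lceil\log\Delta\rceil$, so that $K\le\Lambda$. For $0\le k\le K$, a *hub of level $k$* is a half-open axis-parallel square of side $2^{k+1}$, with corners in $2^k\mathbb Z^2$, that contains at least one node. We use two elementary facts.

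- Every set of nodes of diameter at most $2^k$ lies in a hub of level $k$.
- The hubs split into $4(K+1)$ families, each consisting of disjoint squares.

For a hub $N$ of level $k$ containing $m_N$ nodes, set

$$\rho_N=\min\{1,\;m_N2^{-\alpha k}\}.$$

The wired network $\mathcal W$ has the nodes and the hubs as its vertices. For every node $u$ in a hub $N$, it has an *uplink* $u\to N$ of capacity $\rho_N$ and a *downlink* $N\to u$ of capacity 1. It is strongly connected and has $O(n\Lambda)$ links, with capacities in $[2^{-\alpha\Lambda},1]$. Let $\mathcal F$ be the set of matrices $\mathbf R$ that can be routed in $\mathcal W$ as a fractional multicommodity flow.

*Theorem 1:* Let $\alpha\ge4$. There are factors $\Gamma_1=O(\Lambda^{p+4})$ and $\Gamma_2=O(\Lambda^5)$, where $p$ is an absolute constant, such that the following hold for every placement.

(a) If $\mathbf R\in\mathcal F$, then $\mathbf R/\Gamma_1\in\mathcal C$.

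(b) If $\mathbf R\in\mathcal C$ is symmetric, then $\mathbf R/\Gamma_2\in\mathcal F$.

When $\Delta$ is polynomial in $n$, the gap is polylogarithmic in $n$. The layered counterpart of (2) is

$$\text{maximize }\sum_sU_s(x_s)\quad\text{subject to }\Gamma_1\mathbf R(\mathbf x)\in\mathcal F.\tag{3}$$

*Corollary 1:* Let $\alpha\ge4$. Every feasible point of (3) is feasible for (2). If $\mathbf x$ is feasible for (2), then $\eta\mathbf x/(\Gamma_1\Gamma_2)$ is feasible for (3).

*Proof:* The first claim is Theorem 1(a). For the second, let $\mathbf S$ be the matrix in which each flow $s$ has rate $\eta x_s$ in both directions. Then $\mathbf S$ is symmetric and $\mathbf R(\eta\mathbf x)\le\mathbf S\le\mathbf R(\mathbf x)$. Both regions are closed under lowering rates, so Theorem 1(b) applies. ∎

For the weighted logarithmic utilities of TCP Vegas, layering thus costs $O(\log\Lambda+\log(1/\eta))$ per unit of weight.

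Problem (3) is the linearly constrained multipath problem of [2], with one price per link of $\mathcal W$. The upper layers see fixed capacities and never see a phase. The physical layer of a hub needs only the traffic matrix among its own nodes, and not the routes or utilities.

Three examples illustrate the construction. In each, a *group* is a set of nodes of diameter at most 1.

1. If $V$ is a single group, every node can send and receive at rate 1 in $\mathcal W$, as in [8].
2. Take two distant groups of $M$ nodes, with gain about $g\le1/M$ between them. Then $\mathcal W$ carries $\Theta(M^2g)$ across the gap. Single-user links with power control carry only $O(Mg)$.
3. Take a group of $M$ nodes and a lone node, with gain about $M^{-2}$ between them. Then $\mathcal W$ carries $\Theta(1)$ toward the lone node and $\Theta(1/M)$ back.

## V. Achievability: Building the Physical Layer

### A. Removing Interference

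Define the *ideal network* as follows. All phases are known in advance, and in each slot the code may replace $\mathbf G$ by a prescribed matrix $\mathbf G'$ with $0\le G'_{uv}\le G_{uv}$. We also allow arbitrary diagonal entries $G'_{uu}$, since a node can add its own input to its output, with a phase drawn from the shared randomness.

*Lemma 1:* If $\mathbf R$ is achievable in the ideal network, then $\mathbf R/2\in\mathcal C$.

*Proof:* Fix an ideal code of length $T$ and error probability at most $\epsilon$. We run $J$ independent copies of it, drawing their phases $\phi$ from the shared randomness. Slot $t$ of all copies is simulated in $(2+\epsilon)J$ real slots.

Choose $\delta_{uv}$ with $\cos\delta_{uv}=(G'_{uv}/G_{uv})^{1/2}$. Each copy has two *target* phase matrices, $\phi+\delta$ and $\phi-\delta$. Each is uniformly distributed, and

$$\tfrac12\sqrt{G_{uv}}\left(e^{i(\phi_{uv}+\delta_{uv})}+e^{i(\phi_{uv}-\delta_{uv})}\right)=\sqrt{G'_{uv}}\,e^{i\phi_{uv}}.$$

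Partition the torus of phase matrices into equal cubes of side $\zeta$. In each real slot, the nodes take the first unserved target in the cube of the current phase matrix and send the inputs of its copy. If there is none, they stay silent. By the law of large numbers, all targets are served with probability tending to 1 as $J\to\infty$.

Each receiver averages the two outputs of a copy and adds independent $\mathcal{CN}(0,1/2)$ noise. It obtains the ideal output, with each coefficient perturbed by at most $\zeta\sqrt{G_{uv}}$. The positions of the real phases within their cubes are independent and uniform. Hence, outside an event of vanishing probability, the copies are independent runs of the code over a perturbed channel. Inputs are bounded by $\sqrt T$, so for small $\zeta$ each run errs with probability at most $2\epsilon$.

By Fano's inequality, random outer codes across the copies now carry $(1-2\epsilon)TR_{uv}-1$ bits per copy from $u$ to $v$. Each node spends energy at most $2JT$ in $(2+\epsilon)JT$ slots. Let $\epsilon\to0$ and $T\to\infty$. ∎

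The rest of this section takes place in the ideal network. A task has *cost* $\tau$ if it can be done in $\tau T+o(T)$ slots, with energy at most $\tau T+o(T)$ per node and vanishing error probability as $T\to\infty$. A matrix $\mathbf R$ stands for the task of delivering $TR_{uv}$ bits from each $u$ to each $v$. If it has cost $\tau$, then $\mathbf R/\tau$ is achievable.

Costs scale linearly, and they add when tasks are done in sequence. Tasks on disjoint node sets run in parallel at the largest of their costs, with the gains between the sets turned off. The delivered bits need not be uniform or independent, since they can be masked by shared random bits.

### B. Virtual Antenna Arrays

*Lemma 2:* There is an absolute constant $c_0\ge1$ with the following property. Let $A$ be a set of $m$ nodes, called the array. Let there be $b\le m$ distinct users, each with gain at least $g$ to every node of $A$ other than itself. Each operation below takes at most $c_0L$ slots and has vanishing error probability as $L\to\infty$.

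*Reception:* Each user sends an $L$-bit message with energy at most $c_0L/(mg)$. Each array node forms a description of at most $c_0L$ bits. The $m$ descriptions together determine all the messages.

*Transmission:* From $b$ messages of $L$ bits, one per user, any node can compute a description of at most $c_0L$ bits for each array node. Each array node transmits from its own description, with energy at most $c_0Lb/(m^2g)$. Each user decodes its message.

*Proof:* Set the relevant gains to exactly $g$ and the others to zero. Use independent random $\mathcal{CN}(0,1)$ codebooks, and let $a_j$ be the symbol of user $j$ in a given slot. Write $[z]$ for the unbiased random rounding of the real and imaginary parts of $z$ to adjacent integers. The rounding error has conditional mean zero and variance at most $1/2$. Distinct roundings use independent shared randomness, so any two nodes compute the same descriptions from the same messages.

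For reception, user $j$ sends $a_j/\sqrt{mg}$. Node $v\in A$ records $[Y_v]$, where $E|Y_v|^2\le2$. The decoder forms

$$\hat a_j=m^{-1/2}\sum_{v\in A}e^{-i\theta_{jv}}[Y_v].$$

For transmission, node $u\in A$ is given

$$d_u=\Big[b^{-1/2}\sum_je^{-i\theta_{uj}}a_j\Big]$$

and sends $\sqrt b\,d_u/(m\sqrt g)$. User $j$ sets $\hat a_j=Y_j$.

In both cases, $\hat a_j-a_j$ is the sum of an interference term, a noise term, and a rounding term. These are uncorrelated with each other and with $a_j$. Their variances are $(b-1)/m$, 1, and at most $1/2$. The linear estimate of $a_j$ therefore gives $I(a_j;\hat a_j)\ge\log(7/5)$. The pairs $(a_j,\hat a_j)$ are i.i.d. over slots, so random coding needs $O(L)$ slots.

Each description is an i.i.d. sequence of Gaussian integers with second moment at most $5/2$. It has bounded entropy per symbol and compresses to $O(L)$ bits. The energy bounds hold with probability tending to 1 by the law of large numbers, and a node that would exceed its bound stops transmitting. ∎

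### C. Balanced Traffic in a Cluster

An *$(M,g)$-cluster* is a set of $M$ nodes in a square whose diagonal is at most $g^{-1/\alpha}$. All its gains are at least $g$. Since $\alpha\ge4$, any $m$ of its nodes in a subsquare with $1/q$ times the side form an $(m,q^4g)$-cluster.

*Lemma 3:* On an $(M,g)$-cluster, every matrix with row and column sums at most $\min\{1,Mg\}$ can be delivered by the cluster's own nodes at cost $\Gamma_0=O(\Lambda^p)$, where $p$ is an absolute constant.

*Proof:* Let $\tau(M,g)$ be the worst cost, over $(M,g)$-clusters, of a matrix with row and column sums at most 1. Such a matrix is dominated by a convex combination of permutation matrices, so it suffices to deliver a permutation. Isolating each source–destination pair gives

$$\tau(M,g)\le\max\{1,1/g\}.\tag{4}$$

We claim that, for positive integers $m,q$ with $2mq^2\le M$,

$$\tau(M,g)\le C_0\left(\max\{1,1/(mg)\}+\tau(m,q^4g)\right),\qquad C_0=4c_0.\tag{5}$$

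Cut the square into $q^2$ equal subsquares. In each, form as many disjoint arrays of $m$ nodes as possible. Fewer than $mq^2\le M/2$ nodes are left over, so there are at least $M/(2m)$ arrays. The permutation can thus be served in two rounds, in each of which an array relays at most $m$ pairs.

In a round, split each message into $m$ pieces of $T/m$ bits. All arrays then perform four steps in parallel.

1. For each $i$, the array receives the $i$th pieces of its sources by Lemma 2.
2. Its nodes send their descriptions of the $i$th pieces to its $i$th node, which decodes them.
3. That node computes the transmission descriptions of these pieces and distributes them within the array.
4. The array transmits the pieces to the destinations by Lemma 2.

In Steps 1 and 4, each node transmits for at most one array and listens for at most one array. All other gains are turned off. Each of these steps costs at most $c_0\max\{1,1/(mg)\}$. Steps 2 and 3 are matrices within the arrays, with row and column sums at most $c_0$. This proves (5).

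To solve the recursion, write $\sigma=Mg$, $\sigma'=mq^4g$, and $\sigma_0=2^{16}$.

First let $\sigma\ge\sigma_0$. If $g\ge1$, then (4) gives $\tau\le1$. Otherwise take $m=\lceil1/g\rceil$ and $q=\lfloor\sqrt\sigma/2\rfloor$. Then $2mq^2\le M$, $mg\ge1$, and

$$\sigma'\ge q^4\ge\sigma^2/256\ge\sigma^{3/2}.$$

As long as $g<1$, we have $\sigma<n$. The recursion therefore stops after $O(\log\Lambda)$ steps, each of which multiplies $1+\tau$ by at most $1+C_0$. Hence $\tau(M,g)=O(\Lambda^p)$, with $p$ absolute.

Now let $\sigma<\sigma_0$, and fix a constant integer $q$ with $q^2\ge8C_0$. We prove $\tau(M,g)\le\Gamma_0/\sigma$ by induction on $M$. If $M<2q^2$, then (4) gives $\tau=O(1/\sigma)$. Otherwise take $m=\lfloor M/(2q^2)\rfloor\ge M/(4q^2)$. Then $\sigma'\ge2C_0\sigma$, and the first term of (5) is $O(1/\sigma)$.

If $\sigma'<\sigma_0$, the second term is at most $C_0\Gamma_0/\sigma'\le\Gamma_0/(2\sigma)$. If $\sigma'\ge\sigma_0$, it is $O(\Lambda^p)$, which is $O(\Lambda^p/\sigma)$. Taking $\Gamma_0$ to be a large constant multiple of $\Lambda^p$ closes the induction. ∎

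### D. Concentrated Traffic in a Cluster

A hub must also be able to direct all its traffic to a few receivers. A large array then beamforms only a few streams, and its descriptions are too long in total to be sent across the cluster. We instead copy the messages down a quadtree and compute the descriptions locally. Halving the side of a square divides its average population by 4 and multiplies its gain by at least 16. The total rate $M^2g$ is then preserved, which is the reason for the condition $\alpha\ge4$.

*Lemma 4:* On an $(M,g)$-cluster, every matrix with row sums at most $\min\{1,Mg\}$ and column sums at most 1 can be delivered by the cluster's own nodes at cost $O(\Lambda^3\Gamma_0)$.

*Proof:* If $Mg\ge1/2$, Lemma 3 suffices. Assume $Mg<1/2$ and $M\ge2$, and put

$$B=M^2g,\qquad b=\lceil B\rceil,\qquad\beta=\min\{1,B\}.$$

The total traffic is at most $B$, each column sum is at most $\beta$, and $B\le b\beta\le2B$.

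*The array.* Subdivide the square as a quadtree of depth $J=\lceil\log_4M\rceil$, and let $\mu_j=M4^{-j}/(2J)$. Call a square of depth $j$ *light* if it has fewer than $\mu_j$ nodes. The root is not light, and the light squares of any other depth contain at most $M/(2J)$ nodes in total. Let $A$ be the set of nodes in no light square. Then $|A|\ge M/2>B$, so $|A|\ge b$.

Call a square *active* if it meets $A$. An active square of depth $j$ has at least $\mu_j$ nodes, and they form a cluster with gain parameter $16^jg$. By Lemma 3, it can deliver at cost $\Gamma_0$ any matrix with row and column sums at most

$$\min\{1,\mu_j16^jg\}=\min\Big\{1,\frac{B}{4J^2\mu_j}\Big\}.\tag{6}$$

Let $j^*$ be the least $j$ with $\mu_j\le b$. It exists because $\mu_J\le1$.

*The frames.* Concatenate the data in order of destination, and write it row by row into a table with $b$ rows and $\beta T$ columns. Each destination has at most $\beta T$ consecutive bits, so no destination appears twice in a column.

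Cut the columns into intervals, called *frames*, so that within a frame each row has one destination or is empty. Cut also at the multiples of $\beta T/M!$. The number of frames is bounded independently of $T$. In each active square $Q$, assign every frame to one node of $Q$, its *holder*, so that all nodes of $Q$ hold equal numbers of columns.

*The protocol.*

1. The sources send their data to the holders in the root square. Row sums are at most $Mg$, and column sums are at most $2B/M=2Mg$. The cost is $O(\Gamma_0)$.

2. For $j=0,\dots,j^*-1$, the holders in each active square of depth $j$ copy their frames to the holders in its active children. Row sums are at most $4\cdot2B/\mu_j$, and column sums are at most $2B/\mu_{j+1}=8B/\mu_j$. Since $\mu_j>b\ge B$, the rate (6) equals $B/(4J^2\mu_j)$. Squares of equal depth work in parallel, so each depth costs $O(J^2\Gamma_0)$.

3. In each active square $Q$ of depth $j^*$, each holder computes, for its frames, the transmission descriptions of Lemma 2 with array $A$. It sends to each node of $A\cap Q$ that node's description. Row and column sums are at most $c_0\beta$. The rate (6) is at least $B/(4J^2b)\ge\beta/(8J^2)$, so the cost is $O(J^2\Gamma_0)$.

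4. Every node of $A$ now has its description of every frame, and the array transmits the frames in turn. This takes at most $c_0\beta T$ slots. The energy per node is at most $c_0\beta Tb/(|A|^2g)\le8c_0T$.

The total cost is $O(J^3\Gamma_0)$. ∎

*Proof of Theorem 1(a):* Decompose a flow for $\mathbf R$ into paths. At each hub $N$, the segments $u\to N\to v$ define a matrix with row sums at most $\rho_N$ and column sums at most 1. A hub of level $k$ is an $(m_N,2^{-\alpha(k+3/2)})$-cluster. After scaling by a constant, Lemma 4 delivers its matrix at cost $O(\Lambda^3\Gamma_0)$.

Serving the $4(K+1)$ families of disjoint hubs in turn provides all these bit pipes at total cost $O(\Lambda^{p+4})$. Store-and-forward routing over the pipes, pipelined over many blocks, delivers $\mathbf R$ at the same cost. Lemma 1 loses a further factor of 2. ∎

## VI. Converse: From Link Prices to Ordered Cuts

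### A. A Bound for Ordered Cuts

An *ordering* is an integer-valued function $\pi$ on the vertices of $\mathcal W$, with ties allowed. A link or ordered pair $(x,y)$ is *backward* if $\pi(x)>\pi(y)$. Let $c(\pi)$ be the total capacity of the backward links.

We use the following inequality [14, Theorem 1.5]. For fixed $n\times n$ matrices $A_j$ and independent uniform signs $\epsilon_j$,

$$\Pr\Big\{\Big\|\sum_j\epsilon_jA_j\Big\|\ge z\Big\}\le2n\,e^{-z^2/(2\xi)},\qquad\xi=\max\Big\{\Big\|\sum_jA_jA_j^*\Big\|,\Big\|\sum_jA_j^*A_j\Big\|\Big\}.\tag{7}$$

*Lemma 5:* For every $\mathbf R\in\mathcal C$ and every ordering $\pi$,

$$\sum_{\pi(u)>\pi(v)}R_{uv}=O(\Lambda^2)\,c(\pi).$$

*Proof:* We may assume that some pair of nodes is backward. Then some link is backward, so $c(\pi)\ge2^{-\alpha\Lambda}$.

*Reduction to one receiver.* Let $H[t]$ be the channel matrix with only the entries of backward pairs $(u,v)$ retained. Put $\tilde Y[t]=H[t]X[t]+Z[t]$. Give an observer $\tilde Y$, all phases, the shared randomness, and the messages of all pairs that are not backward. We claim that it recovers the backward messages whenever the code makes no error.

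The observer reconstructs the nodes in increasing order of $\pi$. Suppose it has the inputs and decisions of all nodes with $\pi<i$. Each message of a node with $\pi=i$ was either given to it or is addressed to a node already reconstructed. So it knows all these messages. For $\pi(v)=i$,

$$Y_v[t]=\tilde Y_v[t]+\sum_{u\ne v:\ \pi(u)\le i}\sqrt{G_{uv}}\,e^{i\theta_{uv}[t]}X_u[t].$$

By induction on $t$, it obtains the inputs and outputs of all nodes with $\pi=i$, and then their decisions. This proves the claim.

Fano's inequality and the Gaussian maximum-entropy bound now give

$$\sum_{\pi(u)>\pi(v)}R_{uv}\le E\log\det(I+H\Psi H^*)+o(1).\tag{8}$$

Here $H=H[t]$ for a uniformly random slot $t$, and $\Psi=E\big[X[t]X[t]^*\mid H[t],t\big]$. The matrix $\Psi$ may depend on $H$, and $E\Psi_{uu}\le1$.

*Splitting the matrix.* Let $V_1$ be the set of nodes incident to a backward link of capacity 1. Then $|V_1|\le c(\pi)$. Write $H=H_0+H'$, where $H_0$ holds the entries whose row or column is in $V_1$. The rank of $H_0$ is at most $2|V_1|$.

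For each pair $(u,v)$ remaining in $H'$, take the least $k\ge0$ with $|u-v|\le2^k$. Assign the pair to a hub $N$ of level $k$ containing both nodes. One of the links $u\to N$ and $N\to v$ is backward. Since $u,v\notin V_1$, it is the uplink, and $\rho_N<1$. Hence $k\ge1$, $\rho_N=m_N2^{-\alpha k}$, and $G_{uv}\le2^{\alpha(1-k)}$.

This assignment writes $H'=\sum_NH_N$. Every row and column of $H_N$ has squared norm at most $2^\alpha\rho_N$.

The entries are independent and symmetrically distributed, so (7) applies after conditioning on them up to sign. Let $\mathcal E$ be the event that $\|H_N\|^2\le a\Lambda\rho_N$ for all hubs. For a large enough constant $a=a(\alpha)$, a union bound gives

$$\Pr(\mathcal E^c)\le\epsilon_0:=2^{-(\alpha+1)\Lambda}.$$

*On $\mathcal E$.* By Weyl's inequality, the $(i+2|V_1|)$th singular value of $H\Psi^{1/2}$ is at most the $i$th singular value of $H'\Psi^{1/2}$. Also $\|H\|^2\le n^2\Delta^\alpha$. Thus

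$$\log\det(I+H\Psi H^*)\le2|V_1|\log(1+n^2\Delta^\alpha\operatorname{tr}\Psi)+(\log e)\operatorname{tr}(H'\Psi H'^*).$$

By Jensen's inequality, the first term has expectation $O(\Lambda)c(\pi)$. Each receiver lies in $4(K+1)$ hubs, so the Cauchy–Schwarz inequality gives

$$\operatorname{tr}(H'\Psi H'^*)\le4(K+1)\sum_N\|H_N\|^2\sum_{u:\ u\to N\text{ backward}}\Psi_{uu}.$$

The expectation of this quantity over $\mathcal E$ is $O(\Lambda^2)c(\pi)$.

*Off $\mathcal E$.* The code may save its energy for this rare event, so we use the bound $n\log(1+n^2\Delta^\alpha\operatorname{tr}\Psi)$. By Jensen's inequality and the monotonicity of $\epsilon\log(1+z/\epsilon)$ in $\epsilon$, the contribution to (8) is at most

$$n\epsilon_0\log(1+n^3\Delta^\alpha/\epsilon_0)=O(\Lambda)2^{-\alpha\Lambda}=O(\Lambda)c(\pi).$$

Adding the two contributions proves the lemma. ∎

### B. Rounding Prices to an Ordering

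Give each link $l$ of $\mathcal W$, of capacity $c_l$, a price $\lambda_l\ge0$. Let $\operatorname{dist}(x,y)$ be the price of the cheapest path from $x$ to $y$, and let $\Phi=\sum_lc_l\lambda_l$. The next lemma is the directed region-growing argument of [12]. We include its proof for completeness.

*Lemma 6:* If $\Phi>0$, then for every $D>0$ there is an ordering with $c(\pi)=O(\Lambda^2\Phi/D)$ such that $\pi(x)\ne\pi(y)$ whenever $\operatorname{dist}(x,y)>D$.

*Proof:* Let $\nu=O(n\Lambda)$ be the number of vertices. Give vertex $x$ the weight $w(x)=\Phi/\nu+\sum_{l\ni x}c_l\lambda_l$. The total weight is $3\Phi$.

Start with all vertices in one block. Suppose a block $S$ contains $x,y$ with $\operatorname{dist}(x,y)>D$. Then the sets

$$\{z\in S:\operatorname{dist}(x,z)\le D/2\}\quad\text{and}\quad\{z\in S:\operatorname{dist}(z,y)\le D/2\}$$

are disjoint, so one of them has at most $|S|/2$ elements.

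Suppose it is the first. Let $S_r=\{z\in S:\operatorname{dist}(x,z)\le r\}$, and let $e(r)$ be the capacity of the links from $S_r$ to $S\setminus S_r$. A link $l$ contributes to $e$ on an interval of length at most $\lambda_l$. Therefore

$$f(r):=\Phi/\nu+\int_0^re(r')\,dr'\le w(S_r)\le3\Phi.$$

Integrating $e/f$ over $[0,D/2]$ shows that some $r$ in this interval has $e(r)\le(2/D)\ln(3\nu)\,w(S_r)$. Split $S$, placing $S_r$ just after $S\setminus S_r$. The new backward links have capacity $e(r)$. In the other case, argue with the links reversed and place the ball first.

Repeat until no block contains such a pair. Each vertex belongs to a chosen ball at most $\log\nu$ times. Hence $c(\pi)\le(6\Phi/D)\ln(3\nu)\log\nu$. ∎

*Proof of Theorem 1(b):* By linear programming duality, $\mathbf R/\Gamma_2\in\mathcal F$ if and only if

$$\sum_{u,v}R_{uv}\operatorname{dist}(u,v)\le\Gamma_2\Phi$$

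for all nonnegative prices. We may assume $\Phi>0$. Let $F(D)$ be the total rate of the pairs with $\operatorname{dist}(u,v)>D$.

Take the ordering of Lemma 6. For each such pair, either $(u,v)$ or $(v,u)$ is backward. Since $\mathbf R$ is symmetric, $F(D)$ is at most twice the backward rate. Lemma 5 then gives $F(D)=O(\Lambda^4\Phi/D)$. It also gives $F(D)=O(n\Lambda^3)$, because the total capacity of $\mathcal W$ is $O(n\Lambda)$. No distance exceeds $2^{\alpha\Lambda}\Phi$. Therefore

$$\sum_{u,v}R_{uv}\operatorname{dist}(u,v)=\int_0^\infty F(D)\,dD\le O(n\Lambda^3)\frac\Phi n+O(\Lambda^4\Phi)\int_{\Phi/n}^{2^{\alpha\Lambda}\Phi}\frac{dD}D=O(\Lambda^5)\Phi.$$

This is the required inequality. ∎

## VII. One-Way Traffic: Where the Separation Fails

Symmetry was used only in the last proof. We now show that it cannot be dropped.

*Theorem 2:* For every $\alpha\ge4$, there are planar placements with arbitrarily large $n$ and $\Delta=O(n)$, and matrices $\mathbf R\in\mathcal C$, such that $\mathbf R/\Gamma\in\mathcal F$ only if

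$$\Gamma\ge n^{1/(2\alpha+4)}/(\log n)^{O(1)}.$$

*Proof:* Let $\kappa$ be a large integer. Put $h=\kappa^2$, $r_j=h^j$ for $j=0,1,2$, and $D=h^3$.

*The placement.* A *wire of type $j$* is a curve with stations along it, at spacings between $r_j/2$ and $r_j$. A station consists of $M_j=\lceil r_j^{\alpha/2}\rceil$ nodes, evenly spaced on a segment of length $1/4$. With angles $\psi_i=2\pi i/(\kappa+1)$, draw the following wires.

- *Source wire* $i$, for $1\le i\le\kappa$, has type 2. It is the radial segment at angle $\psi_i$ from radius $\kappa D$ to $(2\kappa+2)D$.
- The *collector* has type 1. It is the arc of radius $(\kappa+1)D$ from angle $\psi_{1/2}$ to $2\pi$.
- The *distributor* has type 1. It continues from the end of the collector, radially outward to radius $(2\kappa+2)D$.
- *Sink wire* $i$, for $1\le i\le\kappa$, has type 0. It is the circle of radius $(\kappa+1+i)D$ with the angles in $(\psi_{i-1/2},\psi_{i+1/2})$ removed.

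Source wire $i$ crosses the collector and every sink wire except the $i$th. The distributor crosses every sink wire. There are no other crossings.

All crossings are at right angles. The crossings and the collector–distributor corner are $\Omega(D)$ apart, as are wires that do not meet. Place the stations so that each crossing is midway between two stations of the wire of higher type. Likewise, put the corner midway between two consecutive type-1 stations.

There are $n=\Theta(\kappa^2Dr_2^{\alpha/2-1})=\Theta(\kappa^{2\alpha+4})$ nodes, and we may take $\Delta=O(n)$. Flow $i$ runs from a node at one end of source wire $i$ to a node at one end of sink wire $i$.

*What coding achieves.* In $\mathcal W$, a node of a type-$j$ station can send at rate $\Omega(1)$ to any node within distance $O(r_j)$. It first spreads its data over the station through a hub of level 0. The station then uses a hub of side $\Theta(r_j)$, whose uplinks have capacity $\Omega(1/M_j)$.

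Set up such a pipe between consecutive stations of each wire, around the corner, and from the higher to the lower type at each crossing. Each station takes part in $O(1)$ pipes. By Theorem 1(a), all pipes can run together at rate $\Omega(1/\Gamma_1)$.

Source wire $i$ carries its bit stream $a_i$ and hands it to every wire it crosses. The collector accumulates $a_1\oplus\dots\oplus a_\kappa$, and the distributor hands this sum to every sink wire. Sink wire $i$ accumulates the sum of everything handed to it, which is $a_i$. Every pipe carries a single stream. So all $\kappa$ flows achieve a common rate $\Omega(1/\Gamma_1)$. Let $\mathbf R$ be this rate matrix.

*What routing achieves.* Call a hub *small* if its side $x$ is at most a sufficiently small constant times $D$. A small hub meets at most two wires. If it meets two, it lies within $O(x)$ of their crossing or corner. Each crossing or corner therefore has $O(1)$ such hubs per level. Delete three sets of uplinks.

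1. Delete all uplinks of hubs that are not small. Their capacity is $O(n^2D^{-\alpha})=O(\kappa^{8-2\alpha})=O(1)$.

2. In each small hub with nodes of two different types, delete the uplinks from the nodes of lower type. If the higher type is $j$, then $x=\Omega(r_j)$. The hub has $O(xr_j^{\alpha/2-1})$ nodes, of which $O(xr_{j-1}^{\alpha/2-1})$ have the lower type. The deleted capacity is $O\big((r_j/x)^{\alpha-2}h^{1-\alpha/2}\big)$. Summing over levels and the $O(\kappa^2)$ crossings gives $O(\kappa^2/h)=O(1)$.

3. Delete all uplinks of small hubs with nodes of both the collector and the distributor. Here $x=\Omega(r_1)$, and the capacity per hub is $O((r_1/x)^{\alpha-2})$. The sum over levels is $O(1)$.

After these deletions, a path can leave a wire only for a wire of lower type that crosses it. From source wire $i$, it can reach only the collector and the sink wires other than the $i$th. So every path of every flow uses a deleted link, and routing carries total rate $O(1)$. Hence $\Gamma=\Omega(\kappa/\Gamma_1)$. ∎

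## VIII. Conclusion

For planar phase-fading networks with full channel knowledge and $\alpha\ge4$, the two-way capacity region of every placement is, within a factor polylogarithmic in $n\Delta$, the routing region of an explicit wired network. This bounds the price of layering against all codes. For one-way traffic, routing over the same network can lose a polynomial factor.

We have not optimized the exponent of the logarithm, and the case $2\le\alpha<4$ remains open. The converse of Section VI holds there unchanged. The copying step of Lemma 4 does not, so the downlink capacities in that range may have to depend on how the nodes are arranged within a hub.
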